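# The stopping time of the reweighted manifold proximal point algorithm on noisy data

Claude

*Autonomous unpublished manuscript*

**Abstract.** The manifold proximal point algorithm (ManPPA) and its reweighted variant look for sparse vectors in a subspace by minimizing $\sum_{i=1}^p\phi(|y_i^Tx|)$ over the unit sphere. Linear, quadratic and finite convergence have all been proved for ManPPA, but these results do not say how many iterations a run takes. We determine this number when the $y_i$ are sampled from a centered Gaussian mixture in fixed dimension. For the $\ell_1$, SCAD, MCP and log penalties, among others, the algorithm reaches an exact fixed point after $\log p/\log(1/\rho)+O_P(1)$ iterations, with an explicit $\rho\in(0,1)$. This holds for almost every initial point attracted to a nondegenerate minimizer of the expected objective. The error is of exact order $\rho^k$ until a bounded number of steps before the end, and the last iterate is a sharp local minimizer. The formula shows that reweighting always lengthens the run on Gaussian data, and it identifies penalties that shorten the run in a noisy planted sparse model.

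## 1 Introduction

Dictionary learning and robust subspace recovery both lead to a search for sparse vectors in the row space of a matrix $Y=[y_1,\dots,y_p]\in\mathbb R^{n\times p}$ [1, 10, 12]. A standard model is
$$\min\ f(x):=\sum_{i=1}^p\phi(|y_i^Tx|)\quad\text{s.t.}\quad x\in\mathcal M:=\{x\in\mathbb R^n:\|x\|=1\}.\tag{1.1}$$
For $\phi(s)=s$, Chen, Deng, Ma and So introduced ManPPA and proved local quadratic convergence near weak sharp minima [3, Theorem 2.4]. Yu, Zeng and Pong [15] extended the method to concave $\phi$ by reweighting, and proved that the resulting algorithm $\mathsf{ManPPA_{rw}}$ converges under the Kurdyka–Łojasiewicz (KL) property. For $\phi(s)=s$ they obtained linear convergence when the optimal value is positive, and finite convergence when the limit is a weak sharp minimum. Chen, Pan and Qi [4, Corollary 3.4] recently removed the sharpness assumption. The related linear programming recursion of Späth and Watson [11] also terminates finitely [12].

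Which of these rates describes an actual run? When does the run end, and does reweighting make it end sooner? The KL arguments do not answer these questions, because their constants depend on $Y$ in an unspecified way.

We answer them for noisy random data, with $n$ fixed, $p\to\infty$ and stepsize $\tau/p$. Suppose that the iteration for the expected objective converges to a local minimizer $x_*$ with Riemannian Hessian $H\succ0$. Let $\mu$ be the density of the data, and put
$$A=2\phi'(0)\int_{x_*^\perp}ww^T\mu(w)\,dw,\qquad \rho=1-\tau\lambda_{\min}\big((I+\tau A)^{-1}H\big).\tag{1.2}$$
Theorem 4.4 shows that, outside a null set of initial points, the first index $T_p$ with $x^{T_p+1}=x^{T_p}$ satisfies
$$T_p=\frac{\log p}{\log(1/\rho)}+O_P(1),\tag{1.3}$$
where $O_P(1)$ means bounded in probability. Convergence is linear for all but $O_P(1)$ steps, so any quadratic phase is confined to those steps. To our knowledge, even the order of $T_p$ was unknown for $\phi(s)=s$.

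The usual comparison of sample and population iterations, as in [2], reaches accuracy $p^{-1/2}$. This accounts for half of (1.3). We follow the iterates down to the scale $1/p$, where individual kinks of $f$ become visible. At this scale a smooth critical point can split into several stationary points; see [6] for this effect on polyhedra and [14] for related effects in nonsmooth empirical risks.

The main difficulty is the remaining part of the run. The iterates range over a continuum and can linger arbitrarily long near a saddle, so counting states gives no bound. Saddle avoidance theorems such as [5, 7] are qualitative, and they use local invertibility, which fails for the sample iteration. Instead, we perturb $O(\log p)$ columns of $Y$ so that the past iterates stay exactly fixed while the remaining local problem receives a random linear tilt.

Section 2 fixes the setting and Section 3 treats the linear phase. Section 4 proves (1.3), and Section 5 evaluates $\rho$ in two models.

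## 2 Preliminaries

We fix $n\ge2$ and put $\nu=n-1$. We write $P_a$ for the orthogonal projection onto $a^\perp$, $\mathbb B(z,r)$ for a closed ball, $\operatorname{vol}$ for Lebesgue measure, and $\operatorname{Sgn}$ for the subdifferential of $|\cdot|$. Constants $c,C>0$, including those in $O(\cdot)$, never depend on $p$, on the iteration counter or on the base point $a$. The following assumption is in force throughout.

**Assumption 2.1.**

1. The function $\phi:\mathbb R_+\to\mathbb R_+$ is concave, $\phi(0)=0$, $\phi'$ is Lipschitz on $\mathbb R_+$, and $\ell:=\phi'(0)>0$.
2. The columns $y_i$ are independent copies of a vector $y$ whose density $\mu$ is a finite mixture of centered Gaussians with positive definite covariances.
3. The stepsize is $t=\tau/p$ for an arbitrary fixed $\tau>0$.

Item 3 is the scaling of [15], where $t<2/(\ell\sqrt p\|Y\|_2)$. Item 1 gives $0\le\phi'\le\ell$. By item 2, $\mu$ is bounded away from zero on bounded sets and $\mu(y)\le Ce^{-c\|y\|^2}$. Hence
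$$\mathbb E\big[\|y\|^j\mathbf 1\{|y^Ta|\le s\|P_ay\|\}\big]\le C_js\qquad(a\in\mathcal M,\ s>0,\ j\ge0).\tag{2.1}$$

By [15, Lemmas 2.4 and 2.7], $f$ is Lipschitz and regular, with
$$\partial f(x)=\Big\{\sum_i\phi'(|y_i^Tx|)s_iy_i:\ s_i\in\operatorname{Sgn}(y_i^Tx)\Big\},$$
and $\partial f(x)$ meets $\mathbb Rx$ at every local minimizer of (1.1). We call $x$ a *sharp local minimizer* if $f(z)-f(x)$ is at least a positive multiple of $\|z-x\|$ for $z\in\mathcal M$ near $x$.

The function $\omega(r)=(\ell-\phi'(|r|))\operatorname{sgn}r$ is bounded, Lipschitz and nondecreasing. For $s\in\operatorname{Sgn}(r')$ we have
$$\phi'(|r|)s=\ell s-\omega(r)+\operatorname{err}(r,s),\qquad \operatorname{err}(r,s):=\omega(r)-|\omega(r)|s.\tag{2.2}$$
The error term vanishes if $rr'>0$, and is at most $C|r-r'|$ in absolute value otherwise.

Define
$$\bar f(x)=\mathbb E\,\phi(|y^Tx|),\quad G_1(x)=\ell\,\mathbb E[\operatorname{sgn}(y^Tx)y],\quad G_2(x)=\mathbb E[\omega(y^Tx)y].$$
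These Gaussian integrals are real analytic for $x\neq0$. We have $\nabla\bar f=G_1-G_2$, $DG_2\succeq0$ and $\beta(x):=\langle x,\nabla\bar f(x)\rangle>0$.

At a critical point $x_*$ of $\bar f|_{\mathcal M}$, the operator $A$ in (1.2) is the restriction of $DG_1(x_*)$ to $x_*^\perp$. The Riemannian Hessian is therefore $H=A-B$, where
$$B=P_{x_*}DG_2(x_*)|_{x_*^\perp}+\beta(x_*)I\succ0.$$
Put $M=I+\tau B$ and $R=(I+\tau A)^{-1}M$. Then $R$ is self-adjoint and positive definite for the norm $\|v\|_A^2=v^T(I+\tau A)v$, and its largest eigenvalue is the number $\rho$ in (1.2). We have $\rho<1$ if $H\succ0$, and $\rho>1$ if $H$ has a negative eigenvalue.

We will use the following maximal inequality [13, Theorems 2.6.7 and 2.14.1]. If $\mathcal V$ is a measurable VC-subgraph class with envelope $F$, and $j\geq2$, then
$$\mathbb E\sup_{g\in\mathcal V}\Big|\sum_i\big(g(y_i)-\mathbb Eg(y)\big)\Big|^j\le C\,\mathbb E\Big(\sum_iF(y_i)^2\Big)^{j/2},\tag{2.3}$$
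where $C$ depends only on $j$ and the VC index.

Finally, we recall the algorithm of [15].

**Algorithm $\mathsf{ManPPA_{rw}}$.** Given $x^0\in\mathcal M$, compute for $k\geq0$
$$d^k=\operatorname*{arg\,min}_{d\perp x^k}\ \sum_{i=1}^p\phi'(|y_i^Tx^k|)\,|y_i^T(x^k+d)|+\frac p{2\tau}\|d\|^2,\qquad x^{k+1}=\frac{x^k+d^k}{\|x^k+d^k\|}.\tag{2.4}$$

Its *stopping time* is $T_p=\inf\{k:x^{k+1}=x^k\}$. For $a,x\in\mathcal M$ with $\langle x,a\rangle\ne0$, let
$$\zeta_a(x)=\frac{x}{\langle x,a\rangle}-a\in a^\perp,\qquad \pi_xv=P_av-\langle v,a\rangle\zeta_a(x).$$
Thus $\pi_x$ is the projection onto $a^\perp$ along $x$. Apply it to the optimality condition of (2.4). For consecutive iterates $x,z\notin a^\perp$ we obtain
$$\frac{\langle z,a\rangle}{\langle z,x\rangle}\cdot\frac{p\,(\zeta_a(z)-\zeta_a(x))}{\tau}+\pi_x\sum_i\phi'(|y_i^Tx|)s_iy_i=0\quad\text{for some }s_i\in\operatorname{Sgn}(y_i^Tz).\tag{2.5}$$

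## 3 Linear convergence down to the scale $1/p$

### 3.1 The population iteration

Replacing the sum in (2.4) by its expectation, for a deterministic current point, defines a continuous map $\mathcal T:\mathcal M\to\mathcal M$ independent of $p$. Its fixed points are the critical points of $\bar f|_{\mathcal M}$. Since $\phi$ is concave and nondecreasing, and $\|x+d\|\ge1$ for $d\perp x$,
$$\bar f(\mathcal Tx)\le\bar f(x)-\|\mathcal Tx-x\|^2/(2\tau).\tag{3.1}$$
We write $\bar x^k=\mathcal T^kx^0$.

**Lemma 3.1.** *Let $x_*$ be a critical point. In the chart $\zeta_{x_*}$, the map $\mathcal T-R$ has Lipschitz constant $O(s)$ on $\mathbb B(0,s)$ for small $s$. If $H\succ0$ and $\bar x^k\to x_*$, then $e=\lim\rho^{-k}\zeta_{x_*}(\bar x^k)$ exists and $Re=\rho e$.*

*Proof.* In the population form of (2.5), the sum is $p\,(G_1(z)-G_2(x)+G_3(x,z))$, where
$$G_3(x,z)=\mathbb E[\operatorname{err}(y^Tx,\operatorname{sgn}y^Tz)\,y].$$
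Let $x,z$ be within $O(s)$ of $x_*$. The integrand vanishes unless $|y^Tx_*|\le Cs\|P_{x_*}y\|$, and it is $C\|y\|^2$-Lipschitz in $x$. Replacing $z$ by $z'$ changes it only where $|y^Tz|\le C\|z-z'\|\|P_zy\|$, and there by at most $Cs\|y\|^2$. By (2.1), $G_3$ has Lipschitz constant $O(s)$.

The other terms are smooth. In the chart, the equation therefore reads
$$(I+\tau A)\zeta'=M\zeta+\mathcal R(\zeta,\zeta'),$$
where $\mathcal R(0,0)=0$ and $\mathcal R$ has Lipschitz constant $O(s)$ on $\mathbb B(0,s)^2$. Together with continuity of $\mathcal T$, this gives the first claim.

For the second, $\|\zeta^{k+1}\|_A\le(\rho+C\|\zeta^k\|_A)\|\zeta^k\|_A$ gives $\zeta^k=O(\rho^k)$. Hence $u^k=\rho^{-k}\zeta^k$ satisfies $u^{k+1}=\rho^{-1}Ru^k+O(\rho^k)$, and converges to a vector in the top eigenspace. ∎

**Definition 3.2** (Regular initial point). A point $x^0$ is *regular* if $\bar x^k$ converges to a critical point $x_*$ with $H\succ0$, no $\bar x^k$ is orthogonal to $x_*$, and $e\ne0$.

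The next proof follows the familiar scheme of pulling back a null stable set [7, 8].

**Proposition 3.3.** *Almost every $x^0$ whose orbit converges to a given critical point with $H\succ0$ is regular. If all critical points of $\bar f|_{\mathcal M}$ are nondegenerate, almost every $x^0\in\mathcal M$ is regular.*

*Proof.* We first show that preimages of null sets under $\mathcal T$ are null. The function $\mathbb E[\phi'(|y^Tx|)|y^Tz|]$ is analytic where $x,z$ are linearly independent, since it is then an integral against nondegenerate bivariate Gaussian densities. By strong convexity and the implicit function theorem, $\mathcal T$ is analytic on the set of noncritical points.

Each component of this set has a critical point on its boundary. Near that point $\mathcal T$ is bi-Lipschitz, by Lemma 3.1 and invertibility of $R$. So the Jacobian determinant vanishes only on a null subset of the component. On the critical set $\mathcal T$ is the identity. The claim follows.

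Now let $x_*$ be critical with $\rho\ne1$, and let $\Pi$ be the spectral projection of $R$ for $\rho$. Let $Z$ consist of the points whose orbits stay in a fixed small ball about $x_*$ and satisfy $\rho^{-k}\zeta^k\to0$.

Suppose two points of $Z$ differ by $v^0\ne0$ with $\|\Pi v^0\|_A\ge\|v^0-\Pi v^0\|_A$. By Lemma 3.1, the later differences $v^k$ satisfy the same inequality, and
$$\|\Pi v^{k+1}\|_A\ge(\rho-Cs_k)\|\Pi v^k\|_A,$$
where $s_k$ is the larger of the two distances to $x_*$. If $\rho>1$, this makes $v^k$ unbounded. If $\rho<1$, then $\sum s_k<\infty$ and $\liminf\rho^{-k}\|v^k\|>0$. Both conclusions are impossible. Thus $Z$ lies in a Lipschitz graph over $\ker\Pi$, and is null.

Almost every orbit therefore avoids $Z\cup x_*^\perp$, which proves the first assertion. In the nondegenerate case there are finitely many critical points, so every orbit converges by (3.1). Almost no orbit converges to a critical point with $\rho>1$, and the second assertion follows. ∎

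### 3.2 The sample iteration

For the rest of Sections 3 and 4, fix a regular $x^0$ with its $x_*,\rho,e$. For $a$ near $x_*$, we identify $a^\perp$ with $x_*^\perp\cong\mathbb R^\nu$ by a rotation within $\|a-x_*\|$ of the identity.

**Lemma 3.4.** *There are numbers $\varepsilon_p\to0$ and events $\Omega_p$ with $\mathbb P(\Omega_p)\to1$ on which the following hold.*

1. *Any $n$ columns are linearly independent, $\sup_k\|x^k-\bar x^k\|\le\varepsilon_p$, and (1.1) has a local minimizer $\hat x$ with $\|\hat x-x_*\|\le\varepsilon_p$.*
2. *For all $x,a\in\mathcal M$,*
$$\Big\|\sum_i\big(\omega(y_i^Tx)-\omega(y_i^Ta)\big)y_i-p\big(G_2(x)-G_2(a)\big)\Big\|\le p^{3/4}\big(\|x-a\|+p^{-1}\big),$$
$$\Big|\sum_i\phi'(|y_i^Ta|)|y_i^Ta|-p\beta(a)\Big|\le p^{3/4}.$$

*Proof.* Linear independence holds almost surely. The uniform law of large numbers gives $f/p\to\bar f$ on $\mathcal M$, and hence the existence of $\hat x$. Together with strong convexity, it also shows that the sample iteration map converges uniformly to $\mathcal T$. Any fixed small $\|\cdot\|_A$-ball about $x_*$ is mapped by $\mathcal T$ into a smaller ball, so it is invariant under the sample map for large $p$. The finitely many steps before entering it are handled by continuity. This proves item 1.

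For item 2, apply Bernstein's inequality for subexponential variables on a $p^{-2}$-net of $\mathcal M\times\mathcal M$. The summands are bounded by $C\|y_i\|^2\|x-a\|$ and $\ell\|y_i\|$, respectively. At each net point, half of the stated bound is exceeded with probability at most $Ce^{-c\sqrt p}$. Leaving the net costs $O(p^{-2}\sum_i(1+\|y_i\|^2))=O_P(p^{-1})$. ∎

We now magnify a neighborhood of $a$ by the factor $p$. Put
$$x_a(\xi)=\frac{a+\xi/p}{\|a+\xi/p\|},\quad b_i=p\,y_i^Ta,\quad w_i=P_ay_i,\quad S(a)=\sum_i\phi'(|y_i^Ta|)\operatorname{sgn}(b_i)w_i .$$
For $\xi\in a^\perp$, the number $y_i^Tx_a(\xi)$ has the sign of $b_i+w_i^T\xi$. We measure the irregularity of the sample near $a$ by
$$N_a(r)=\sum_i\|y_i\|^2\mathbf 1\{|b_i|\le r\|w_i\|\},$$
$$\Delta_a(r)=\sup_{\substack{\|\xi\|\le r\\ s_i\in\operatorname{Sgn}(b_i+w_i^T\xi)}}\Big\|\ell\sum_i(s_i-\operatorname{sgn}b_i)y_i-p\big(G_1(x_a(\xi))-G_1(a)\big)\Big\|,$$
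$$\Lambda(a)=1+\sup_{1\le r\le p/2}\big(r^{-1}N_a(r)+r^{-3/4}\Delta_a(r)\big).$$

**Lemma 3.5.** *(i) For every $j$, $\sup_{p,a}\mathbb E\Lambda(a)^j<\infty$.*

*(ii) Let $\|a-x_*\|\le p^{-1/4}$ and $r:=1+\|\xi\|+\|\xi'\|\le p/2$. Put $x=x_a(\xi)$, and let $s_i\in\operatorname{Sgn}(b_i+w_i^T\xi')$. On $\Omega_p$,*
$$\pi_x\sum_i\phi'(|y_i^Tx|)s_iy_i=S(a)+\ell\sum_i(s_i-\operatorname{sgn}b_i)w_i-B\xi+O\big(p^{-1/4}r+\Lambda(a)r^2/p\big),\tag{3.2}$$
$$\ell\sum_i(s_i-\operatorname{sgn}b_i)w_i=A\xi'+O\big(\Lambda(a)r^{3/4}+r^2/p\big).\tag{3.3}$$

*Proof.* (i) Let $r\ge1$. By (2.1) and Rosenthal's inequality, $\mathbb EN_a(r)\le Cr$ and $\|N_a(r)-\mathbb EN_a(r)\|_{L^j}\le C_j\sqrt r$.

Each coordinate of $(\operatorname{sgn}y^Tx_a(\xi)-\operatorname{sgn}y^Ta)y$, for $\|\xi\|\le r$, ranges over a VC-subgraph class of bounded index. An envelope is $2\|y\|\mathbf 1\{p|y^Ta|\le r\|P_ay\|\}$. Almost surely, at most $\nu$ of the $s_i$ differ from the ordinary sign, and they contribute at most $C\sqrt{N_a(r)}$. Thus (2.3) gives $\|\Delta_a(r)\|_{L^j}\le C_j\sqrt r$. Since $N_a$ and $\Delta_a$ are nondecreasing, summing the normalized deviations over dyadic $r$ proves (i).

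(ii) Let $v=\sum_i\phi'(|y_i^Tx|)s_iy_i$ and $v_a=\sum_i\phi'(|y_i^Ta|)\operatorname{sgn}(b_i)y_i$. By (2.2),
$$v-v_a=\ell\sum_i(s_i-\operatorname{sgn}b_i)y_i-\sum_i\big(\omega(y_i^Tx)-\omega(y_i^Ta)\big)y_i+\sum_i\operatorname{err}(y_i^Tx,s_i)y_i.$$
The first term is $DG_1(a)\xi'+O(\Lambda r^{3/4}+r^2/p)$. The second sum is $DG_2(a)\xi+O(p^{-1/4}r+r^2/p)$ by Lemma 3.4. The third is $O(N_a(r)\,r/p)$.

It follows that $\langle v,a\rangle=p\beta(a)+O(p^{3/4}+\Lambda r)$. Substitute these estimates into $\pi_xv=P_av-\langle v,a\rangle\xi/p$. Replacing $a$ by $x_*$ in the coefficients costs $O(p^{-1/4}r)$, which is also $O(r^{3/4})$. ∎

We need a base point at which both $\Lambda$ and $S$ are bounded. Such a point depends on the data. To select it, we split off part of the law of $y$, a standard device [9].

Fix $s_0>0$ with $\phi'(2s_0)\ge\ell/2$. Let $\mu_a$ be the law of $va+w$, where $v$ is uniform on $[s_0,2s_0]$ and $w$ is independent and uniform on a cube inscribed in $\mathbb B(0,s_0)\cap a^\perp$. For some $c_0\in(0,\frac12]$ independent of $a$,
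$$\mu=c_0\mu_a+(1-c_0)\mu_a',\qquad \mu_a'\ge\mu/2 .$$
For a given $a$, generate the columns from this mixture, and call those drawn from $\mu_a$ *spare*. Spare columns have $|b_i|\ge p\|w_i\|$, so their values do not affect $\Lambda(a)$.

Outside an event of probability $Ce^{-cp}$, the number of spare columns lies in $[c_0p/2,3p/4]$. In that case, given the spare indices and all other columns,
$$\text{the contribution of the spare columns to }S(a)\text{ has density at most }Cp^{-\nu/2}.\tag{3.4}$$
Indeed, condition also on the $v_i$. The inequality $\sin^2u\le u^2/(1+u^2/3)$ bounds the characteristic function of $\sum\phi'(v_i)w_i$ by $\prod_{j=1}^\nu(1+cu_j^2)^{-c_0p/4}$. The integral of this bound is $O(p^{-\nu/2})$.

**Lemma 3.6.** *For every $\varepsilon>0$ there are $K\ge1$ and deterministic sets $\mathcal G_p\subset\mathcal M\cap\mathbb B(x_*,Kp^{-1/2})$, with at most $Kp^{\nu/2}$ points, such that*
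$$\liminf_{p\to\infty}\mathbb P\Big(\bigcup_{a\in\mathcal G_p}\mathcal E_a\Big)\ge1-\varepsilon,\qquad \mathcal E_a:=\Omega_p\cap\{\Lambda(a)\le K,\ \|S(a)\|\le K\}.$$

*Proof.* At $x=\hat x$, with $\xi'=\xi$, the left side of (3.2) vanishes for suitable $s_i$. Taking $a=x_*$ gives
$$\|H\xi\|\le\|S(x_*)\|+C\Lambda(x_*)(r^{3/4}+r^2/p).$$
Here $r/p\to0$ and $\Lambda(x_*)=O_P(1)$, while the centered sum $S(x_*)$ is $O_P(\sqrt p)$. Hence there is $K_0$ such that $\|\hat x-x_*\|\le K_0p^{-1/2}$ with probability at least $1-\varepsilon/2$ for large $p$.

Let $\mathcal G_p$ be a $p^{-1}$-net of this cap with $O(K_0^\nu p^{\nu/2})$ points. At a net point within $1/p$ of $\hat x$, the same expansions give $\|S(a)\|\le C\Lambda(a)$. For each fixed $a$, (3.4) and Lemma 3.5(i) give
$$\begin{aligned}\mathbb P\big(\Lambda(a)>K',\ \|S(a)\|\le C\Lambda(a)\big)&\le Cp^{-\nu/2}\,\mathbb E\big[\Lambda(a)^\nu\mathbf 1\{\Lambda(a)>K'\}\big]+Ce^{-cp}\\&\le Cp^{-\nu/2}/K'+Ce^{-cp}.\end{aligned}$$
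Sum over $\mathcal G_p$, and take first $K'$ and then $K$ large. ∎

**Proposition 3.7** (Linear phase). *Given $K$ and $\delta\in(0,1]$, there are $J\ge1$ and $K_1$ with the following property. For large $p$ and every $a\in\mathcal G_p$, on $\mathcal E_a$ the points $\xi^k=p\,\zeta_a(x^k)$ satisfy*
$$\langle x^k,a\rangle>\tfrac12,\qquad\|\xi^k-p\rho^ke\|\le\delta p\rho^k+K_1\qquad(k\ge J).\tag{3.5}$$

*Proof.* Let $r=1+\|\xi^k\|+\|\xi^{k+1}\|$. If $J$ and then $p$ are large, Lemma 3.4 gives the first inequality and makes $r/p$ as small as we wish for $k\ge J$. The first fraction in (2.5) is $1+O(r^2/p^2)$. Hence (3.2) and (3.3) give
$$\xi^{k+1}=R\xi^k+O\big(K(r^{3/4}+r^2/p)\big).$$
Absorbing the error term yields $r\le C_K(1+\|\xi^k\|)$. Put $\lambda_k=p\rho^k$, $z_k=\|\xi^k-\lambda_ke\|_A$ and $r_k=1+\lambda_k+z_k$. Then
$$z_{k+1}\le\rho z_k+C_K(r_k^{3/4}+r_k^2/p).$$

We show by induction that
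$$z_k\le U_k:=\lambda_k(\delta-C_1\rho^k)+C_2\lambda_k^{3/4}+C_3,$$
where $C_3\ge\max\{1,C_2^4\delta^{-3}\}$. Young's inequality gives $U_k\le2\delta\lambda_k+2C_3$. Thus $z_k\le U_k$ implies
$$z_{k+1}\le\rho U_k+C_K'\big(\lambda_k\rho^k+\lambda_k^{3/4}+C_3^{3/4}+C_3^2/p\big),$$
with $C_K'$ independent of $C_1,C_2,C_3$. On the other hand,
$$U_{k+1}-\rho U_k=C_1\rho(1-\rho)\lambda_k\rho^k+C_2(\rho^{3/4}-\rho)\lambda_k^{3/4}+(1-\rho)C_3 .$$
The induction step follows on choosing $C_1,C_2$, then $C_3$, and then $p$ large.

To start the induction, enlarge $J$ so that $C_1\rho^J\le\delta/2$ and $\|\rho^{-J}\zeta_{x_*}(\bar x^J)-e\|_A<\delta/4$. Then $z_J\le\delta\lambda_J/2$ for large $p$. Rescaling $\delta$ gives (3.5). ∎

## 4 Termination and the number of iterations

### 4.1 A polyhedral model of the last iterations

For a finite configuration $\mathbf c=(b_i,w_i)_{i=1}^m$ in $\mathbb R\times\mathbb R^\nu$ and a *tilt* $g\in\mathbb R^\nu$, consider
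$$h(\xi)=\ell\sum_{i=1}^m\big(|b_i+w_i^T\xi|-\operatorname{sgn}(b_i)w_i^T\xi\big),\qquad \xi^{j+1}=\operatorname{prox}_{\tau h}(M\xi^j-\tau g).\tag{4.1}$$
We say that an orbit is *captured at time $N$* if, for some $\hat\xi$, the set $\hat\xi+\tau\partial h(\hat\xi)$ contains balls of radius greater than $1/N$ about both $M\xi^N-\tau g$ and $M\hat\xi-\tau g$.

This set is the preimage of $\hat\xi$ under $\operatorname{prox}_{\tau h}$. A captured orbit therefore equals $\hat\xi$ from time $N+1$ on, and remains captured. Moreover, $\hat\xi$ is a vertex of the arrangement of hyperplanes $b_i+w_i^T\xi=0$.

Fix $L>0$. Let $\mathcal B_N(\mathbf c,\xi^0)$ be the set of $g\in\mathbb B(0,L)$ for which $\xi^0,\dots,\xi^N\in\mathbb B(0,L)$ and the orbit is not captured at time $N$. Put
$$\psi_N(\mathbf c)=\sup_{\xi^0}\operatorname{vol}\mathcal B_N(\mathbf c,\xi^0).$$
These functions are uniformly bounded. As partial suprema of Borel functions, they are universally measurable.

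**Lemma 4.1.** *For every $m\ge0$ and almost every $\mathbf c$, $\psi_N(\mathbf c)\to0$ as $N\to\infty$.*

*Proof.* We first show that bounded orbits are eventually constant; compare the finite convergence result in [4]. The function $\Psi(\xi)=h(\xi)+g^T\xi-\frac12\xi^TB\xi$ satisfies
$$\Psi(\xi^{j+1})\le\Psi(\xi^j)-\|\xi^{j+1}-\xi^j\|^2/(2\tau),$$
so the steps of a bounded orbit tend to zero. Take a subsequence that converges to some $\bar\xi$ and lies in one relatively open cell of the arrangement. On the closure of this cell, $\Psi$ is a concave quadratic. Its gradient along the cell at $\xi^j$ is a projection of $-M(\xi^j-\xi^{j-1})/\tau$, so that gradient vanishes at $\bar\xi$. Hence $\Psi(\xi^j)\le\Psi(\bar\xi)=\inf_i\Psi(\xi^i)$ along the subsequence, and the orbit stops.

Next we show that it stops at a vertex for almost every $g$. Assume that any $\nu$ or fewer of the $w_i$ are linearly independent. Fix $\xi^0$ and a sequence of cells for $\xi^1,\dots,\xi^k$. Let $Z_j$ index the hyperplanes containing the $j$th cell, and let $\Pi_j$ be the orthogonal projection onto $\bigcap_{i\in Z_j}w_i^\perp$. Then $\xi^j=\Pi_j(M\xi^{j-1}-\tau g)+\text{const}$. Consequently
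$$\xi^k=\text{const}-D_kg,\qquad D_0=0,\quad D_j=\Pi_j(MD_{j-1}+\tau I).$$
If $\xi^k$ is a fixed point, then $\Pi_k(B\xi^k-g)$ equals the gradient of $h$ along the last cell. This confines $g$ to a proper affine subspace, provided that
$$\Pi_k(BD_k+I)\ne0.\tag{4.2}$$

We claim that (4.2) holds for almost every $(w_i)$ whenever $|Z_k|<\nu$. If $|Z_j|\ge\nu$, then $D_j=0$ and we may discard the first $j$ steps. So assume that all $|Z_j|<\nu$. The entries in (4.2) are rational functions of $(w_i)$. Choose the $w_i$ orthogonal to an eigenvector $u$ of $B$, and in general position within $u^\perp$. The rational functions are defined there. Also $\Pi_ju=u$ for all $j$, so $\Pi_k(BD_k+I)u$ is a positive multiple of $u$. The claim follows.

There are countably many sequences $(Z_j)$. Thus, for almost every $\mathbf c$, for *every* $\xi^0$, and for almost every $g$, a bounded orbit stops at a vertex $\hat\xi$. We may also exclude the null set of $g$ for which $B\hat\xi-g$ lies on the boundary of $\partial h(\hat\xi)$ for some vertex. The orbit is then eventually captured. Hence $\operatorname{vol}\mathcal B_N(\mathbf c,\xi^0)\downarrow0$ for every $\xi^0$.

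Capture at time $N$ is an open condition on $(\xi^0,g)$. These volumes are therefore upper semicontinuous in $\xi^0\in\mathbb B(0,L)$, and Dini's theorem makes the convergence uniform. ∎

### 4.2 Varying the tilt while fixing the past

In our application, the tilt and the starting point of (4.1) are functions of the same data. The next lemma separates them. It is a triangular change of variables, similar to a discrete Girsanov transformation, with a constant independent of the number of steps. For $\gamma\in(\mathbb R^\nu)^{k+1}$, write $\|\gamma\|_*=\sum_j\|\gamma_j\|$.

**Lemma 4.2.** *For $0\le j\le k$, let $V_j(\theta_{<j};\gamma)\in\mathbb R^\nu$ be Borel and $l_j$-Lipschitz in $\gamma$ for $\|\cdot\|_*$, where $\sum_jl_j\le\frac14$. Define $\theta=\Theta(\gamma)$ recursively by*
$$\theta_j=\gamma_j+V_j(\theta_{<j};\gamma).$$
*Let $\mathcal A,\mathcal A^+$ be Borel sets such that:*

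- *every section of $\Theta(\mathcal A)$ with $\theta_{<k}$ fixed has volume at most $\psi$;*
- *$\mathcal A^+$ contains $\mathcal A+\big(\prod_{j<k}\mathbb B(0,2l_j)\times\mathbb B(0,2)\big)$.*

*Then $\operatorname{vol}\mathcal A\le C_\nu\,\psi\operatorname{vol}\mathcal A^+$, where $C_\nu$ depends only on $\nu$.*

*Proof.* Given $(\theta_{<j},\gamma_{\ge j})$, the equations $\gamma_i=\theta_i-V_i(\theta_{<i};\gamma)$, $i<j$, determine $\gamma_{<j}$ by the contraction principle. The solution is $\frac13$-Lipschitz in $\gamma_{\ge j}$. So $(\theta_{<j},\gamma_{\ge j})$ is a system of Borel coordinates.

Passing to the next such system changes only the $j$th block, by the identity plus a $\frac43l_j$-Lipschitz map. By Fubini's theorem, this multiplies volumes by a factor between $(1-\frac43l_j)^\nu$ and $(1+\frac43l_j)^\nu$. Hence $\Theta$ is a Borel bijection that changes volumes by a factor in $[2^{-\nu},2^\nu]$.

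Suppose that $\Theta(\gamma')$ and $\Theta(\gamma)$ differ only in the last block, by at most $1$. Then $\|\gamma'-\gamma\|_*\le1+\frac14\|\gamma'-\gamma\|_*$. It follows that $\|\gamma'-\gamma\|_*\le\frac43$, and that $\|\gamma'_j-\gamma_j\|\le\frac43l_j$ for $j<k$. So every nonempty section of $\Theta(\mathcal A)$ corresponds to a section of $\Theta(\mathcal A^+)$ containing a unit ball. Integrating over $\theta_{<k}$ finishes the proof. ∎

Put $k_p=\lfloor\log p/\log(1/\rho)\rfloor$. Let $\mathcal S_N$ be the event that $T_p\le k_p+N$, that $x^{T_p}$ is a sharp local minimizer, and that $Y^Tx^{T_p}$ has exactly $\nu$ zero entries.

**Proposition 4.3** (Terminal phase). *Let $K$ and $\mathcal G_p$ be as in Lemma 3.6. For every $\varepsilon>0$ there is $N$ such that, for large $p$,*
$$\mathbb P(\mathcal E_a\setminus\mathcal S_N)\le\varepsilon p^{-\nu/2}\qquad\text{for all }a\in\mathcal G_p.$$

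*Proof.* Write $\zeta^j=\zeta_a(x^j)$ and $k=k_p-q$, where the integer $q\ge1$ is chosen at the end. The constants in Steps 1–3 do not depend on $q$.

**Step 1: pairs of columns with prescribed signs.** No $\bar x^j$ is a fixed point, since $e\ne0$. By (3.1) and evenness of $\bar f$, the points $\zeta_{x_*}(\bar x^j)$ are distinct and nonzero. Choose $\bar w\in\mathbb R^\nu$ with $\langle\bar w,e\rangle=1$ such that the numbers $\bar s_j=\langle\bar w,\zeta_{x_*}(\bar x^j)\rangle$ are distinct and nonzero. They tend to $0$.

Let $\delta_0=(1-\rho)/4$. Apply Proposition 3.7 with a small $\delta$, and require $K_1\le\delta\rho^{1-q}$. On $\mathcal E_a$ we obtain
$$|\langle w,\zeta^j\rangle-\rho^j|\le\delta_0\,\rho^{\min\{j,k+1\}}\qquad(j\ge J,\ \|w-\bar w\|\le\delta).\tag{4.3}$$
Put $s_*=\frac13\min_{j<J}|\bar s_j|$, and fix $J_1\ge J$ with $\rho^{J_1}<s_*$. Define compact intervals as follows.

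- For $m\ge J_1$, let $I_m=\rho^m[1-3\delta_0,1-2\delta_0]$ and $I_m'=[-2s_*,-s_*]$.
- For $m<J_1$, take $I_m,I_m'$ of positive length, strictly on opposite sides of $\bar s_{m+1}$. Require that their convex hull contain neither $0$ nor any other $\bar s_j$.

Let $Q=\mathbb B(0,\delta_1)\subset a^\perp$, and let $\alpha\in(0,1]$ be a scale fixed in Step 3. A *pair of type $m$* is
$$y=\alpha(va-w+\gamma),\qquad y'=\alpha(v'a-w'-\gamma),\tag{4.4}$$
where $v\in I_m$, $v'\in I_m'$, $w,w'\in\bar w+Q$ and $\gamma\in Q$ are independent and uniform. Note that
$$y^Tx^j=\alpha\langle x^j,a\rangle\big(v-\langle w-\gamma,\zeta^j\rangle\big),$$
and similarly for $y'$.

Take $\delta_1\le\delta/2$ small and $p$ large. On $\mathcal E_a$, the signs $\sigma_{mj},\sigma_{mj}'$ of $y^Tx^{j+1}$ and $y'^Tx^{j+1}$ are then nonzero and deterministic for $m\le k$. This follows from (4.3) when $m\ge J_1$ and $j+1\ge J$, and from Lemma 3.4 in the other cases. After interchanging $I_m$ and $I_m'$ for some $m<J_1$ if necessary,
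$$\tfrac12(\sigma_{mj}-\sigma'_{mj})=\begin{cases}\mathbf 1\{j=m\},&m<J_1,\\ \mathbf 1\{j\ge m\},&J_1\le m\le k.\end{cases}\tag{4.5}$$
The construction has two further properties:

- (a) For $j\le k$ beyond a fixed constant, the only sign that changes from index $j-1$ to index $j$ is that of the first column of type $j$.
- (b) For $j\ge k$, all these signs agree with the signs at $a$.

**Step 2: finding the pairs in the sample.** The law $\mathcal L_m$ of (4.4) has density at most $C\rho^{-m}$. The supports lie in a fixed bounded set, and are disjoint for $m\ge J_1$. Hence $\sum_mc_1\rho^m\mathcal L_m\le\mu_a'\otimes\mu_a'$ for some $c_1>0$.

Group the nonspare columns into consecutive pairs. We may generate them independently so that each has type $m\le k$ with probability $c_1\rho^m$, and otherwise follows the residual law. Select the first pair of each type. Call these the *selected* columns $(y_{(m)},y'_{(m)})$, and let $\gamma_m$ be their variable $\gamma$.

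Assume from now on that the number of spare columns is as in (3.4). There are then at least $p/9$ pairs. The probability that some type is missing is at most
$$\kappa_q:=\sum_{i\ge q}\exp(-c_1\rho^{-i}/9).$$
By (3.4), the probability that this happens together with $\|S(a)\|\le K$ is at most $C\kappa_qp^{-\nu/2}$.

Suppose that all types occur. Condition on the $\sigma$-field $\mathcal H$ generated by all labels and variables except $\gamma=(\gamma_0,\dots,\gamma_k)$. Then $\gamma$ is uniform on $Q^{k+1}$.

**Step 3: the effect of the selected columns.** For $0\le j\le k$, define
$$\eta_j(x,\gamma)=\frac1{2\ell\alpha}\,\pi_x\sum_{m=0}^k\Big(\phi'(|y_{(m)}^Tx|)\,\sigma_{mj}\,y_{(m)}+\phi'(|y_{(m)}'^{\,T}x|)\,\sigma_{mj}'\,y'_{(m)}\Big).$$
For given points $z^0,\dots,z^k$, consider the quantities
$$\theta_j=\begin{cases}\eta_j(z^j,\gamma),&j\le J_1,\\ \eta_j(z^j,\gamma)-\eta_{j-1}(z^{j-1},\gamma),&J_1<j\le k.\end{cases}\tag{4.6}$$
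Call $z^j$ *admissible* if $\|\zeta_a(z^j)\|\le C_*\rho^j$ and, when $j\ge J$, also $\langle z^j,a\rangle>0$. Choose $C_*$ so that $x^0,\dots,x^k$ are admissible on $\mathcal E_a$.

We claim that, for fixed admissible points, $\theta_j-\gamma_j$ is $C\alpha\rho^j$-Lipschitz in $\gamma$ for $\|\cdot\|_*$, with $C$ independent of $\alpha$.

If $\phi'$ is replaced by $\ell$, then $\theta_j-\gamma_j$ is constant in $\gamma$. This follows from (4.5), because $\pi_x$ is the identity on $a^\perp$. With $u(r)=\phi'(|r|)-\ell$, the remaining contribution to $\eta_j$ of a selected column $y$ of type $m$, with sign $\sigma_j$, is
$$\frac{\sigma_j}{2\ell\alpha}\,u(y^Tz^j)\,\pi_{z^j}y.$$
Since $\|y\|\le C\alpha$, this is $C\alpha$-Lipschitz in $\gamma_m$. That proves the claim for bounded $j$.

For larger $j$, observe that $y^Ta$ does not depend on $\gamma_m$ and that $\|z^j-a\|\le C_*\rho^j$. So $u(y^Tz^j)-u(y^Ta)$ has both size and Lipschitz constant $O(\alpha\rho^j)$. The contribution is therefore
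$$\pm\frac{\sigma_j}{2\ell}\,u(y^Ta)\,\gamma_m$$
plus an $O(\alpha\rho^j)$-Lipschitz function, where $\pm$ is the sign of $\gamma$ in (4.4). By (a), the displayed term cancels in (4.6), except for the first column of type $j$. For that column, $|u(y^Ta)|\le C\alpha\rho^j$. This proves the claim. Fix $\alpha$ so that the constants $l_j=C\alpha\rho^j$ have sum at most $\frac14$.

**Step 4: changing variables.** We construct a path from an arbitrary sequence $\theta$. Recover vectors $\eta_j$ from $\theta$ by undoing the differences in (4.6). Set $X^0=x^0$. Obtain $X^{j+1}$ from $X^j$ by (2.4), with the selected columns deleted and the term $2\ell\alpha\langle\eta_j,d\rangle$ added. Given $\mathcal H$, the point $X^j$ is a Borel function of $\theta_{<j}$.

Let $V_j(\theta_{<j};\gamma)$ be the right side of (4.6) minus $\gamma_j$, where $z^i=X^i$ for $i<k$ and $z^k=a$. If a point involved is not admissible, set $V_j=0$. Extend $V_j$ beyond $Q^{k+1}$ by projecting each block of $\gamma$ onto $Q$. By Step 3, these functions satisfy the hypotheses of Lemma 4.2.

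On $\mathcal E_a$, with $\theta=\Theta(\gamma)$, we have $X^j=x^j$ for all $j\le k$. Indeed, suppose that this holds up to some $j<k$. The selected columns have their prescribed nonzero signs at $x^{j+1}$. Their gradient in (2.4) at $d^j$ is therefore $2\ell\alpha\eta_j$ modulo $x^j$. So $d^j$ also solves the modified subproblem, whose solution is unique.

Together with (b), this shows that on $\mathcal E_a$
$$\xi^k\ \text{ and }\ S(a)-2\ell\alpha\theta_k\ \text{ are determined by }\mathcal H\text{ and }\theta_{<k}.\tag{4.7}$$

By (3.5), there is $L=L(q)\ge K$ such that $\|\xi^j\|\le L-1$ on $\mathcal E_a$ for all $j\ge k$. Let $\mathbf c$ list the $(b_i,w_i)$ of the unselected columns with $|b_i|\le L\|w_i\|$. It is $\mathcal H$-measurable and, for large $p$, involves no spare column.

Given $\mathcal H$, let $\mathcal A$ be the set of $\gamma\in Q^{k+1}$ for which $\mathcal E_a$ holds and $S(a)\in\mathcal B_N(\mathbf c,\xi^k)$. By (4.7), the sections of $\Theta(\mathcal A)$ have volume at most $C\psi_N(\mathbf c)$.

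The vector $S(a)$ is an affine function $S_\gamma$ of $\gamma$, with Lipschitz constant at most $2\ell$ for $\|\cdot\|_*$. In Lemma 4.2 we may therefore take
$$\mathcal A^+=\{\gamma\in Q^+:\|S_\gamma\|\le K+5\ell\},\qquad Q^+=\prod_{j<k}\mathbb B(0,\delta_1+2l_j)\times\mathbb B(0,\delta_1+2).$$
Since $\sum l_j\le\frac14$, we have $\operatorname{vol}Q^+\le C\operatorname{vol}Q^{k+1}$. Thus
$$\mathbb P(\gamma\in\mathcal A\mid\mathcal H)\le C\psi_N(\mathbf c)\,\operatorname{vol}\mathcal A^+/\operatorname{vol}Q^+ .$$
Now average over the values of the spare columns. By (3.4), each fixed $\gamma\in Q^+$ belongs to $\mathcal A^+$ with probability at most $Cp^{-\nu/2}$. The average of the right side is therefore at most $C\psi_N(\mathbf c)p^{-\nu/2}$.

Each $(b_i,w_i)$ has density at most $Cp^{-1}e^{-c\|w\|^2}$. Summing over the possible index sets of $\mathbf c$ bounds the expectation of $\psi_N(\mathbf c)$ by
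$$\bar\psi_N:=\sum_{m\ge0}\frac{C^m}{m!}\int\psi_N\big((b_i,w_i)_{i\le m}\big)\prod_{i=1}^me^{-c\|w_i\|^2}\mathbf 1\{|b_i|\le L\|w_i\|\}\,db_i\,dw_i .$$
This number does not depend on $p$ or $a$. For fixed $L$ it tends to $0$ as $N\to\infty$, by Lemma 4.1 and dominated convergence.

**Step 5: termination.** Suppose that $\mathcal E_a$ holds, all types occur, and $\gamma\notin\mathcal A$. For $j\ge k$, every column outside $\mathbf c$ has the same sign at $x^{j+1}$ as at $a$. Hence (2.5) and (3.2) give
$$\xi^{j+1}=\operatorname{prox}_{\tau h}\big(M\xi^j-\tau S(a)+O(p^{-1/4})\big)\qquad(j\ge k).\tag{4.8}$$
The proximal map is nonexpansive. So for fixed $N$, the next $N$ iterates are within $O(p^{-1/4})$ of the orbit of (4.1) with starting point $\xi^k$ and tilt $S(a)$. For large $p$, that orbit stays in $\mathbb B(0,L)$ up to time $N$. Since $S(a)\notin\mathcal B_N(\mathbf c,\xi^k)$, it is captured at a vertex $\hat\xi$.

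For large $p$, the margin $1/N$ absorbs the errors in (4.8). Thus $\xi^{k+N+1}=\xi^{k+N+2}=\hat\xi$ exactly, and $T_p\le k_p+N$. The last iterate $x=x_a(\hat\xi)$ is orthogonal to exactly $\nu$ columns.

By (3.2), the convex set $\pi_x\partial f(x)$ is within Hausdorff distance $O(p^{-1/4})$ of $S(a)-B\hat\xi+\partial h(\hat\xi)$. The latter set contains $\mathbb B(0,1/(\tau N))$. Hence $\pi_x\partial f(x)$ contains a neighborhood of $0$ in $a^\perp$. For $d\perp x$ we have $f'(x;d)=\max_{v\in\partial f(x)}\langle\pi_xv,d\rangle$, which is at least a positive multiple of $\|d\|$. So $x$ is a sharp local minimizer, and $\mathcal S_N$ holds.

Collecting the exceptional events gives
$$\mathbb P(\mathcal E_a\setminus\mathcal S_N)\le C(\kappa_q+\bar\psi_N)p^{-\nu/2}+Ce^{-cp}.$$
Choose $q$ large, which fixes $L$, and then choose $N$ large. ∎

### 4.3 The stopping time

**Theorem 4.4** (Number of iterations). *Suppose that Assumption 2.1 holds. Let $x^0$ be regular, and let $\rho$ be given by (1.2). For every $\varepsilon>0$ there is $C$ such that, for all large $p$, the following statements hold with probability at least $1-\varepsilon$.*

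1. *$\mathsf{ManPPA_{rw}}$ terminates, and*
$$\Big|T_p-\frac{\log p}{\log(1/\rho)}\Big|\le C .$$
2. *$C^{-1}\rho^k\le\|x^k-x^{T_p}\|\le C\rho^k$ for $0\le k\le T_p-C$.*
3. *The point $x^{T_p}$ is a sharp local minimizer of (1.1), $\|x^{T_p}-x_*\|\le Cp^{-1/2}$, and $Y^Tx^{T_p}$ has exactly $n-1$ zero entries.*

*If all critical points of $\bar f|_{\mathcal M}$ are nondegenerate, this applies to almost every $x^0\in\mathcal M$.*

*Proof.* Apply Lemma 3.6 with $\varepsilon/3$, and then Proposition 4.3 with $\varepsilon/(3K)$. Sum over $\mathcal G_p$. With probability at least $1-\varepsilon$, both $\mathcal S_N$ and some $\mathcal E_a$ hold. This gives the upper bound on $T_p$, sharpness, and the number of zeros.

Now use (3.5) with $\delta<\|e\|/2$. Letting $k\to\infty$ gives $\|\xi^{T_p}\|\le K_1$, which completes item 3. For $k\ge J$ it follows that
$$\tfrac12\|e\|p\rho^k-2K_1\le\|\xi^k-\xi^{T_p}\|\le\tfrac32\|e\|p\rho^k+2K_1 .$$
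The chart $\zeta_a$ is bi-Lipschitz on $\{x\in\mathcal M:\langle x,a\rangle>\frac12\}$. So the bounds in item 2 hold for $J\le k\le k_p-C'$, with a suitable constant $C'$. For $k<J$ they follow from Lemma 3.4 and $\bar x^k\ne x_*$. In particular, $T_p\ge k_p-C'$. Enlarging $C$ proves items 1 and 2. The last assertion is Proposition 3.3. ∎

## 5 Explicit rates and the effect of reweighting

We compare penalties with the same slope $\ell$ and the same stepsize. Put
$$\tau'=\sqrt{2/\pi}\,\ell\tau,\qquad \chi(s)=\frac1\ell\int_0^\infty\phi'(sr)\,re^{-r^2/2}\,dr\in(0,1].$$
For a standard normal $Z$, the derivative of $s\mapsto\mathbb E\phi(s|Z|)$ is $\sqrt{2/\pi}\,\ell\chi(s)$. For $s>0$, we have $\chi(s)=1$ only if $\phi$ is linear.

### 5.1 Gaussian data

**Proposition 5.1.** *Let $y\sim N(0,\Sigma)$, where $\Sigma$ has eigenvalues $0<\lambda_1<\dots<\lambda_n$. Then Theorem 4.4 holds for almost every $x^0\in\mathcal M$, with*
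$$\rho=1-\chi(\sqrt{\lambda_1})\,\frac{\tau'(\lambda_2-\lambda_1)}{\sqrt{\lambda_1}+\tau'\lambda_2}.$$
*For every nonlinear $\phi$, the ratio of its stopping time to that of the penalty $\ell s$ converges in probability to a constant greater than $1$.*

*Proof.* The function $\bar f$ depends only on $x^T\Sigma x$, with positive derivative. So its critical points are the unit eigenvectors, all nondegenerate, and its local minimizers are those for $\lambda_1$. At a minimizer, $\tau A$ and $\tau H$ are simultaneously diagonal, with entries
$$\frac{\tau'\lambda_j}{\sqrt{\lambda_1}}\quad\text{and}\quad\frac{\tau'\chi(\sqrt{\lambda_1})(\lambda_j-\lambda_1)}{\sqrt{\lambda_1}}\qquad(j\ge2).$$
The minimum in (1.2) is attained at $j=2$. The last claim follows from $\chi(\sqrt{\lambda_1})<1$. ∎

### 5.2 A planted sparse vector with noise

Let $y=(\varsigma Z_1,Z_2,\dots,Z_n)$, where the $Z_j$ are independent standard normals. The scale $\varsigma>0$ is independent of them, is nonconstant, takes finitely many values, and satisfies $\mathbb E\varsigma^2=1$. When $\varsigma$ is usually small, the first row of $Y$ is a noisy sparse vector. This is a noisy version of the planted model in [10]. Let $e_1$ be the first coordinate vector, and put
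$$W(r)=\mathbb E\big[(\varsigma^{-3}-\varsigma^{-1})e^{-r^2/(2\varsigma^2)}\big],\qquad \mathsf h(\phi)=\frac1\ell\int_0^\infty\phi'(r)\,rW(r)\,dr .$$

**Proposition 5.2.** *If $\mathsf h(\phi)>0$, then Theorem 4.4 holds for almost every $x^0$ whose population orbit converges to $\pm e_1$, with*
$$\rho=1-\frac{\tau'\,\mathsf h(\phi)}{1+\tau'\,\mathbb E\varsigma^{-1}} .$$
*Moreover:*

1. *For $\phi(s)=\ell s$, this covers almost every $x^0\in\mathcal M$, and $\rho=(1+\tau'\mathbb E\varsigma)/(1+\tau'\mathbb E\varsigma^{-1})$.*
2. *The function $W$ has a unique positive zero $r_*$. Every nonlinear $\phi$ that equals $\ell s$ on $[0,r_*]$ has a strictly smaller $\rho$ than the penalty $\ell s$.*
3. *The infimum of $\rho$ over penalties with slope $\ell$ is the value of the formula at $\ell\min\{s,r_*\}$. It is approached by SCAD penalties whose two knots tend to $r_*$.*

*Proof.* Given $\varsigma$, the variance of $y^Tx$ is $1+(\varsigma^2-1)x_1^2$. Differentiating at $e_1$ gives
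$$\tau A=\tau'\,\mathbb E\varsigma^{-1}I,\qquad\tau H=\tau'\,\mathbb E\big[\chi(\varsigma)(\varsigma^{-1}-\varsigma)\big]I=\tau'\mathsf h(\phi)I .$$
The formula follows from (1.2) and Proposition 3.3.

For linear $\phi$, Jensen's inequality gives $\mathsf h(\phi)=\mathbb E\varsigma^{-1}-\mathbb E\varsigma>0$. In this case $\bar f$ is a strictly concave function of $x_1^2$, with derivative zero at $0$. Its critical points are therefore $\pm e_1$ and the maximizers $x_1=0$. By (3.1), every orbit starting with $x_1\ne0$ converges to $\pm e_1$. This proves item 1.

The function $e^{r^2/2}W(r)$ decreases strictly to $-\infty$, while $\int_0^\infty rW(r)\,dr>0$ by the linear case. So $W$ changes sign exactly once, from positive to negative. Items 2 and 3 now follow from $0\le\phi'\le\ell$. ∎
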